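# Consensus Tree Estimation via Partially Ordered Sets: Minimax Sample Size and Computational Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus tree summarizes a sample of leaf-labeled trees. Valdez Cabrera, Willis and Taeb control its false discoveries by growing it one leaf or split at a time in a partially ordered set. We determine how much data this task requires in the worst case. Suppose that there are $p$ leaves, that every step from a correct tree to an incorrect one has population support at most $1/2$, and that some path to the target has support at least $1/2+\Delta$ at every step. We do not assume that null steps are exchangeable. Then $O(p/\Delta^2)$ trees suffice for exact recovery, without sample splitting. For large $p$ and small $\Delta$ this is optimal: with $o(p/\Delta^2)$ trees, no estimator can guarantee a true discovery rate appreciably above its false discovery level. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time estimator can do so either, even for a small fixed $\Delta$. For exact recovery, both lower bounds persist when all null steps have support at most $1/2$. We also show that the similarity used to count discoveries is NP-hard to compute for two binary trees, and we find the worst-case rate of uniform convergence of the support scores.

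**Keywords:** consensus trees, false discovery rate, minimax lower bounds, NP-hardness, partially ordered sets, rogue taxa

## 1 Introduction

Different genes often give different trees for the same organisms, and a consensus tree reports the structure on which they agree. The classical summary is majority rule, which keeps the splits found in more than half of the trees (Margush and McMorris, 1981). It is easy to estimate. Suppose that all trees have the same $p$ leaves and that no split has a frequency strictly between $1/2$ and $1/2+\Delta$. Then $O(\Delta^{-2}\log p)$ trees suffice: list the splits of $O(\log p)$ trees and test them on the rest.

Valdez Cabrera, Willis and Taeb (2025), henceforth VWT, introduced a more flexible notion of support. They order trees by the leaves and splits that they contain. A sample tree supports a step up this order if the step makes the estimate more similar to it. This accommodates missing and misplaced leaves, and it yields procedures that control the family-wise error rate (FWER) or the false discovery rate (FDR). VWT study power by simulation. They identify a union bound and sample splitting as sources of conservatism, and suggest that uniform convergence might remove the need to split. They also report that computation becomes difficult at about 20 leaves.

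In this paper, we ask how far any method can improve on theirs. We consider distributions in which the first false step on any path has support at most $1/2$, and in which the target can be reached by steps with support at least $1/2+\Delta$. Our main result is that, for large $p$ and small $\Delta$, the minimax sample size is of order $p/\Delta^2$. An exhaustive search attains this rate and recovers the target exactly. Conversely, every estimator that uses $n$ trees and controls the FDR at level $q$ has, for some such distribution, true discovery rate at most

$$q+O\big(\Delta\sqrt{n/p}+1/p\big).$$

The dependence on $p$ is therefore exponentially worse than for majority rule. The reason is that the support for a feature depends on which features were added before it. We show that choosing them well can amount to finding a large cut in a graph.

The same construction shows that no polynomial-time estimator has nontrivial guaranteed power unless $\mathsf{NP}\subseteq\mathsf{BPP}$. A second construction gives both lower bounds for exact recovery when every null step, not just the first, has support at most $1/2$. These are worst-case results, and they do not impose the exchangeability condition that VWT use to lower their thresholds below $1/2$.

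Two further results concern the ingredients of the method. Computing the similarity of two binary trees is NP-hard, and under the exponential time hypothesis it cannot be done in time $2^{o(p)}$. Uniform convergence of the scores requires of order $p\log p$ trees in the worst case, which is more than estimation itself requires.

### 1.1 Related work

Our results concern both the statistical and the computational cost of consensus, and we discuss each in turn.

**Sample size and multiple testing.** False discovery control over posets is due to Taeb et al. (2024). VWT developed it for trees, building on the fixed-sequence analysis of Lynch et al. (2017). Our upper bound uses their reduction to the first null step on a path and adds a count of such steps. Under the multispecies coalescent, a number of gene trees logarithmic in $p$ suffices for quartet maximization (Shekhar et al., 2018). Minimax trade-offs between false and missed discoveries are known in sequence models (Arias-Castro and Chen, 2017; Rabinovich et al., 2020). We know of no earlier lower bound for the tree poset. Ours ends with a standard second moment calculation, of the kind used for the stochastic block model by Mossel et al. (2015). What is new is the encoding of graph cuts in support probabilities.

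**Complexity of comparing trees.** Counting the splits shared by two trees is easy, and a maximum agreement subtree of two trees can be found in polynomial time (Steel and Warnow, 1993). The similarity of VWT mixes the two underlying operations, edge contraction and leaf removal. Chauve et al. (2017) suggest studying such mixtures. Essentially the same objective, leaves plus consensus splits, was proposed by Pattengale et al. (2011) for detecting rogue taxa. Deepak et al. (2012) proved that pruning a collection of trees to maximize the number of consensus splits is NP-hard. To our knowledge, hardness for two binary trees was not known. Unordered tree edit distance (Zhang et al., 1992) and the generalized Robinson–Foulds metric (Böcker et al., 2013) are hard for two trees, but have different objectives.

## 2 Background

The definitions in this section are those of VWT. We fix a set $\mathcal X$ of $p\ge4$ labels.

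### 2.1 Tree preliminaries

*Tree.* Trees are unrooted, have leaf set $\mathcal L(T)\subseteq\mathcal X$, and have no node of degree two. A tree is *binary* if all internal nodes have degree three.

*Split.* Each internal edge divides the leaves into two *sides* of size at least two. The set of these splits is $\mathcal S(T)$. We write $A|B$ both for a split and for the tree that has only this split. A *quartet* is such a tree on four leaves. Two sides of splits of one tree that both omit a given leaf are disjoint or nested.

*Restriction.* The restriction of $A|B$ to a set $Y$ is $(A\cap Y)|(B\cap Y)$, provided that both parts have at least two leaves.

### 2.2 Poset preliminaries

*Order.* All trees without splits are identified with a least element $T_0$. For other trees, $U\preceq T$ means that $\mathcal L(U)\subseteq\mathcal L(T)$ and that each split of $U$ is the restriction to $\mathcal L(U)$ of a split of $T$. We then say that $T$ *displays* $U$.

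*Rank.* The poset is graded by $\operatorname{rank}(T)=|\mathcal L(T)|+|\mathcal S(T)|-4$, with $\operatorname{rank}(T_0)=0$. A tree with $k\ge4$ leaves has rank at most $2k-7$.

*Covering pair.* A pair $U\preceq U'$ is a covering pair if the ranks differ by one. The covers of $T_0$ are the quartets. Any other cover adds one split, or attaches one new leaf to an existing internal node. A *path* is a sequence of successive covers.

*Similarity.* We set $\rho(T_1,T_2)=\max\{\operatorname{rank}(U):U\preceq T_1,\ U\preceq T_2\}$. It equals $\operatorname{rank}(T_1)$ exactly when $T_1\preceq T_2$. Trying every leaf subset computes it in time $2^p\operatorname{poly}(p)$.

*Support.* A tree $T$ *supports* the covering pair $(U,U')$ if $\rho(U,T)<\rho(U',T)$. The data are $n$ independent trees from a distribution $\mathcal F$. We write $\eta(U,U')$ for the probability that a tree from $\mathcal F$ supports the pair, and $\operatorname{score}(U,U')$ for the fraction of sample trees that do. Note that $T_0$ supports no pair.

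*Error rates.* For an estimate $\widehat T$ of a target $T^\star$, let $\mathrm{FDP}(\widehat T,T^\star)=1-\rho(\widehat T,T^\star)/\operatorname{rank}(\widehat T)$, with value zero when $\widehat T=T_0$. The two error rates and the true discovery rate are

$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FWER}=\mathbb P(\widehat T\not\preceq T^\star),\qquad \mathrm{TDR}=\frac{\mathbb E[\rho(\widehat T,T^\star)]}{\operatorname{rank}(T^\star)}.$$

## 3 Sample size needed for false discovery control

We define the model (Section 3.1), give an upper bound (Section 3.2), and show that it cannot be improved (Sections 3.3 and 3.4). The proofs are collected in Appendix A.

### 3.1 Assumptions

**Definition 1** (Null pairs). A covering pair $(U,U')$ is *null* if $T^\star$ does not support it. It is a *first null pair* if $U\preceq T^\star$ and $U'\not\preceq T^\star$.

**Assumption 1.** Every first null pair has $\eta\le1/2$.

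**Assumption 1′.** Every null pair has $\eta\le1/2$.

**Assumption 2.** There is a path from $T_0$ to $T^\star\ne T_0$ on which every step has $\eta\ge1/2+\Delta$.

Assumption 1′ is the second half of Assumption 3 in VWT. The first half, which we do not impose, requires all null covers of a tree to have equal support. The error bounds of VWT (their Proposition 5) involve only first null pairs. Hence the weaker Assumption 1 already validates their procedure when $1/2$ is used as the bound on null support. Assumption 2 says that, given unlimited data, their path-growing algorithm could reach the target with a margin of $\Delta$.

Let $\mathcal A_p(\Delta)$ be the set of pairs $(\mathcal F,T^\star)$ that satisfy Assumptions 1 and 2. Let $\mathcal A'_p(\Delta)\subseteq\mathcal A_p(\Delta)$ consist of those that also satisfy Assumption 1′. For $\Delta>0$ the target is identifiable: it is the greatest tree reachable from $T_0$ by steps with $\eta>1/2$. It is thus the poset analog of the population majority-rule tree.

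### 3.2 Recovery without sample splitting

The poset has $\exp\{\Theta(p\log p)\}$ covering pairs, but fewer than $8^p$ of them are first null pairs. We can therefore search all of it using the whole sample.

**Algorithm 1** (Exhaustive selection at level $q$).

1. Set $t=\sqrt{\{p\log8+\log(1/q)\}/(2n)}$ and $\mathcal R=\{T_0\}$.
2. While some $U\in\mathcal R$ has a cover $U'\notin\mathcal R$ with $\operatorname{score}(U,U')\ge1/2+t$, add $U'$ to $\mathcal R$. If $|\mathcal R|$ exceeds $4^p$, stop and output $T_0$.
3. Output an element of $\mathcal R$ of largest rank.

**Theorem 1.** *Algorithm 1 runs in time $n2^{O(p)}$. Under Assumption 1, its FWER, and hence its FDR, is at most $q$. If Assumption 2 also holds and $n\ge2\{p\log8+\log(1/q)\}/\Delta^2$, then $\mathbb P(\widehat T=T^\star)\ge1-q$.*

### 3.3 Lower bounds for every estimator

One might expect a well-chosen subposet to replace the factor $p$ by $\log p$. Our main result rules this out.

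**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p\ge20$, $0<\Delta\le1/240$ and $q\in(0,1)$. Let $\widehat T$ be any estimator based on $n$ trees, possibly randomized.*

*(i) If $\mathrm{FDR}\le q$ throughout $\mathcal A_p(\Delta)$, then for some member of $\mathcal A_p(\Delta)$,*

$$\mathrm{TDR}\le q+C\big(\Delta\sqrt{n/p}+1/p\big).$$

*(ii) If $\mathrm{FWER}\le q$ throughout $\mathcal A'_p(\Delta)$, then for some member of $\mathcal A'_p(\Delta)$,*

$$\mathbb P(\widehat T=T^\star)\le q+Cn\Delta^2/p.$$

For fixed $q<1/2$, exact recovery with probability $1-q$ therefore has minimax sample size $\Theta(p/\Delta^2)$ over both classes. Over $\mathcal A_p(\Delta)$, relaxing the goal saves only a constant factor. For large $p$, an FDR of $0.1$ with a TDR of $0.2$ already requires this many trees.

**Remark 1.** The theorem covers any choice of subposet, thresholds, test statistic or data split, and the estimator may know $\Delta$. Sample splitting can keep a procedure valid at small $n$, but it cannot guarantee power there.

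### 3.4 Encoding cuts in support probabilities

Let $V$ be a set of $m\ge2$ vertices, and let $\mu$ be a distribution on its two-element subsets. For $J\subseteq V$, define

$$\operatorname{cut}_\mu(J)=\mathbb P_{e\sim\mu}(|e\cap J|=1),\qquad \operatorname{mc}(\mu)=\max_J\operatorname{cut}_\mu(J).$$

The next two lemmas turn one draw from $\mu$ into one random tree, whose law we denote by $\mathcal F_\mu$. The conversion does not depend on $\mu$. Throughout, $\theta\in[0,1]$ and $\varepsilon>0$.

**Lemma 3.** *For $p\ge m+4$ and each $\theta$, there are a conversion and trees $T^-,T^+$, of ranks $m$ and $p-3$, such that:*

*(a) if $\operatorname{mc}(\mu)\le\theta$, then $(\mathcal F_\mu,T^-)\in\mathcal A_p(1/8)$;*

*(b) if $\operatorname{mc}(\mu)\ge\theta+\varepsilon$, then $(\mathcal F_\mu,T^+)\in\mathcal A_p(\varepsilon/16)$.*

The vertices become leaves, all of which are easy to place. If the estimate contains exactly the vertices in $J$, then any of the remaining $p-m-3$ leaves can be added with support $1/2+\{\operatorname{cut}_\mu(J)-\theta\}/16$. These leaves therefore all belong to the target if there is a large cut. Otherwise they are all false discoveries.

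**Lemma 4.** *For $p\ge3m+8$ and each $\theta$, there are a conversion and trees $T^-,T^+$ with $T^+\not\preceq T^-$ such that:*

*(a) if $\operatorname{mc}(\mu)\le\theta$, then $(\mathcal F_\mu,T^-)\in\mathcal A'_p(1/80)$;*

*(b) if $\operatorname{mc}(\mu)\ge\theta+\varepsilon$, then $(\mathcal F_\mu,T^+)\in\mathcal A'_p(\varepsilon/80)$.*

Here the cut controls a single split. The additional work is to bound the support of null pairs whose lower tree is arbitrary.

It remains to hide a large cut. Let $m\ge4$ be even and let $\mu_0$ be uniform on pairs, so that $\operatorname{mc}(\mu_0)=\theta_m:=m/\{2(m-1)\}$. For $u\in\{\pm1\}^V$ with sum zero, let $\mu_u$ spread mass $\theta_m+\varepsilon$ uniformly over the pairs $\{i,j\}$ with $u_i\ne u_j$, and the remaining mass uniformly over the other pairs. Then $\operatorname{mc}(\mu_u)\ge\theta_m+\varepsilon$.

**Lemma 5.** *Let $\varepsilon\le1/3$, and let $u$ be uniform among sign vectors with sum zero. The total variation distance between $\mu_0^{\otimes n}$ and $\mathbb E_u[\mu_u^{\otimes n}]$ is at most $56n\varepsilon^2/m$.*

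## 4 Computational cost

### 4.1 Selecting a tree

Algorithm 1 takes exponential time. Applying Lemmas 3 and 4 to a given graph shows that polynomial time is out of reach, even with far more data than Theorem 1 needs. Proofs for this section appear in Appendix B.

**Theorem 6.** *There is a constant $\Delta_0>0$ with the following property. Fix $q,\delta\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm that draws trees from $\mathcal F$ and runs in time polynomial in $p$ achieves either of the following for all large $p$:*

*(i) $\mathrm{FDR}\le q$ and $\mathrm{TDR}\ge q+\delta$ throughout $\mathcal A_p(\Delta_0)$;*

*(ii) $\mathrm{FWER}\le q$ and $\mathbb P(\widehat T=T^\star)\ge q+\delta$ throughout $\mathcal A'_p(\Delta_0)$.*

The sample trees in this theorem have at most two splits each. The difficulty lies in choosing the path.

### 4.2 Computing similarity

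Evaluating $\rho$ on resolved trees is a separate obstacle. VWT measure the stability of an edge $e$ of $T_1$ by how often sample trees support the pair $(T_1/e,T_1)$, where $T_1/e$ is $T_1$ with $e$ contracted.

**Theorem 7.** *Let the input be two binary trees $T_1,T_2$ on the same $p$ leaves.*

*(i) For some constant $c_0>0$, it is NP-hard to compute $\rho(T_1,T_2)$ within an additive error of $c_0p$.*

*(ii) Under the exponential time hypothesis, $\rho(T_1,T_2)$ cannot be computed in time $2^{o(p)}$.*

*(iii) Given also an internal edge $e$ of $T_1$, deciding whether $T_2$ supports $(T_1/e,T_1)$ is complete for $\mathsf P^{\mathsf{NP}}_{\parallel}$, the class of problems solvable in polynomial time with nonadaptive NP queries.*

By part (ii), enumerating leaf subsets is optimal under that hypothesis, up to the constant in the exponent. By part (iii), even one term of a stability score is both NP-hard and coNP-hard to evaluate.

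## 5 Uniform convergence of the scores

The trees used for Theorem 7 also settle the rate of the uniform convergence that VWT propose to use.

**Proposition 8.** *For all sufficiently large $p$ and all $n\ge1$, up to absolute constant factors,*

$$\sup_{\mathcal F}\ \mathbb E\max_{(U,U')}|\operatorname{score}(U,U')-\eta(U,U')|\asymp\min\Big\{1,\sqrt{\frac{p\log p}{n}}\Big\},$$

*where the maximum is over all covering pairs. The lower bound holds for a distribution on binary trees with all $p$ leaves.*

The proof is in Appendix C. Distribution-free uniform convergence can thus replace sample splitting, but it costs a factor $\log p$ more data than Theorem 1.

## 6 Discussion

Under a bound of $1/2$ on null support, exact recovery of a poset consensus tree requires a sample size linear in the number of leaves, and it is computationally hard. Sample splitting can be removed at the optimal rate. Further worst-case gains in order of magnitude need stronger assumptions on the data.

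Three questions remain open. First, our lower bound for the FDR uses Assumption 1; under Assumption 1′ we have only the bound for exact recovery. Second, the distributions in Lemmas 3 and 4 include unresolved trees, and we do not know the minimax rate when every sample tree is binary and has all leaves. Third, our lower bounds do not cover exchangeable nulls or specific models such as the multispecies coalescent. It would be useful to identify conditions on such models under which a greedy path is nearly as good as the best one.

# Appendix

## A Proofs of sample size bounds

### A.1 Proof of Theorem 1

A tree below $T^\star$ is determined by a subset of the leaves and a subset of the splits of $T^\star$. There are at most $2^{2p-3}$ such trees. The element $T_0$ has $3\binom p4$ covers, and any other tree has at most $2^{p-1}+p^2$. Both numbers are at most $2^{p+2}$, so there are at most $8^p/2$ first null pairs.

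By Hoeffding's inequality, each first null pair has score at least $1/2+t$ with probability at most $e^{-2nt^2}=q8^{-p}$. With probability at least $1-q/2$, none does. On this event, induction shows that every element of $\mathcal R$ lies below $T^\star$, and the size limit is never exceeded.

Under the stated bound on $n$, we have $\Delta\ge2t$. The path in Assumption 2 has at most $2p\le8^p/2$ steps, and each has score below $1/2+t$ with probability at most $q8^{-p}$. Thus, with probability at least $1-q$, the tree $T^\star$ is the greatest element of $\mathcal R$.

The algorithm scores $2^{O(p)}$ pairs, each in time $n2^{O(p)}$. ∎

### A.2 Proof of Lemma 3

Write $\mathcal X=\{a,b,c\}\sqcup V\sqcup Z$. For nonempty $J\subseteq\mathcal X\setminus\{a,b\}$, let $T[J]$ be the tree $ab|J$, read as $T_0$ when $|J|=1$. Its rank is $|J|-1$. Set

$$T^-=T[V\cup\{c\}],\qquad T^+=T[V\cup\{c\}\cup Z].$$

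For disjoint sets $B_1,B_2\subseteq\mathcal X\setminus\{a,b\}$, let $\langle B_1,B_2\rangle$ be the tree on $\mathcal X$ whose splits are $B_h|(\mathcal X\setminus B_h)$ for those $h$ with $|B_h|\ge2$. We omit $B_2$ when it is empty.

The trees below $T[J]$, other than $T_0$, are the $T[J']$ with $J'\subseteq J$ and $|J'|\ge2$. Such a tree is displayed by $\langle B_1,B_2\rangle$ exactly when $J'$ lies in $B_1$ or in $B_2$. Hence

$$\rho\big(T[J],\langle B_1,B_2\rangle\big)=\max\{1,|J\cap B_1|,|J\cap B_2|\}-1.\tag{1}$$

**The conversion.** Given $e\sim\mu$, draw a uniformly random subset $Z'\subseteq Z$. Independently, choose a row of the table and output its tree.

| Row | Tree | Probability |
|---|---|---|
| 1 | $T^+$ | $(7-\theta)/16$ |
| 2 | $T_0$ | $(1+\theta)/16$ |
| 3 | $\langle V\cup\{c\}\rangle$ | $1/4$ |
| 4 | $\langle e\cup Z'\rangle$ | $1/8$ |
| 5 | $\langle\{c\}\cup Z',\,e\rangle$ | $1/8$ |

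We record the support of three kinds of steps $(T[J],T[J\cup\{x\}])$, using (1).

First, suppose that $x\in V\cup\{c\}$ and that $J$ meets $V\cup\{c\}$. Rows 1 and 3 support the step, so $\eta\ge5/8$.

Second, suppose that $x\in Z$ and $J\subseteq V\cup\{c\}$. Row 1 supports the step, and rows 2 and 3 do not. Row 4 supports it exactly when $x\in Z'$ and $|e\cap J|\ge1$. Row 5 supports it exactly when $x\in Z'$, $c\in J$ and $|e\cap J|\le1$. Since

$$\mathbb P(|e\cap J|\ge1)+\mathbb P(|e\cap J|\le1)=1+\operatorname{cut}_\mu(J\cap V),$$

we obtain

$$\eta\le\frac12+\frac{\operatorname{cut}_\mu(J\cap V)-\theta}{16},\quad\text{with equality if }c\in J.\tag{2}$$

If other leaves of $Z$ are added to $J$, every tree that supported the addition of $x$ still supports it. Indeed, in (1) these leaves can only enlarge the intersection with the set that contains $x$.

Third, suppose that $x\in Z$ and that $J$ is a single leaf of $Z$. Row 1 supports the step, and rows 4 and 5 do so exactly when both leaves are in $Z'$. Thus $\eta=(7-\theta)/16+1/16\le1/2$.

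**Part (a).** Steps of the first kind lead from $T_0$ to $T^-$, so Assumption 2 holds with margin $1/8$. Let $(U,U')$ be a first null pair for $T^-$. If $T^+$ does not support it, then only rows 3–5 can, so $\eta\le1/2$. If $T^+$ supports it, then $U\preceq T^-\preceq T^+$ forces $U'\preceq T^+$. Since $U'\not\preceq T^-$, the step is of the second or third kind. Again $\eta\le1/2$.

**Part (b).** Rows 1 and 2 have total mass $1/2$ and support no pair that is null for $T^+$. This gives Assumption 1. Choose $J^\star\subseteq V$ with $\operatorname{cut}_\mu(J^\star)\ge\theta+\varepsilon$. Starting from $T[\{c\}]=T_0$, add the leaves of $J^\star$, then those of $Z$, then those of $V\setminus J^\star$. By (2) and the observation after it, each step that adds a leaf of $Z$ has $\eta\ge1/2+\varepsilon/16$. All other steps are of the first kind. ∎

### A.3 Proof of Lemma 4

Write $\mathcal X=\{a,b,c,d\}\sqcup V\sqcup R$, so that $|R|\ge2m+4$. Let $T^-=ab|(\mathcal X\setminus\{a,b\})$. Let $T^+$ be $T^-$ with the additional split $abcd|(V\cup R)$.

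**The conversion.** Given $e\sim\mu$, write $e=\{i,j\}$ in random order. Draw distinct $y,y'\in R$ uniformly. Let $N$ be the tree on $\{a,b,c,i,y,y'\}$ with the two splits $ab|ciyy'$ and $abci|yy'$. Independently, choose a row of the table and output its tree.

| Row | Tree | $80\times$ probability |
|---|---|---|
| 1 | $T^+$ | $22-\theta$ |
| 2 | $T_0$ | $18+\theta$ |
| 3 | $T^-$ | $20$ |
| 4 | $ac\mid yy'$ | $8$ |
| 5 | $bd\mid yy'$ | $8$ |
| 6 | $ac\mid yij$ | $2$ |
| 7 | $N$ | $2$ |

For every $J\subseteq V$,

$$\mathbb P(e\cap J\ne\emptyset)+\mathbb P(i\notin J)=1+\tfrac12\operatorname{cut}_\mu(J).\tag{3}$$

**Part (b).** Rows 1 and 2 have total mass $1/2$ and support no pair that is null for $T^+$. This gives Assumption 1′. Choose $J$ with $\operatorname{cut}_\mu(J)\ge\theta+\varepsilon$. Add leaves one at a time to reach $ab|(\{c,d\}\cup R\cup J)$. Then add the split $abcd|(R\cup J)$, and finally add the remaining leaves of $V$ to reach $T^+$.

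Every tree on this path lies below $T^+$. Each one after $T_0$ has similarity with $T^-$ equal to its number of leaves minus three. So all steps except the split step are supported by rows 1 and 3, and have $\eta\ge41/80$.

The split step is supported by rows 1, 4 and 5. Row 6 supports it when $e\cap J\ne\emptyset$, since the similarity rises from zero. Row 7 supports it when $i\notin J$, since the similarity rises from 2 to 3. By (3), its support is at least

$$\frac{(22-\theta)+16+2+\operatorname{cut}_\mu(J)}{80}=\frac12+\frac{\operatorname{cut}_\mu(J)-\theta}{80}.\tag{4}$$

**Part (a).** Every step of a path to $T^-$ is supported by rows 1 and 3, which gives margin $1/80$. Now let $(U,U')$ be any null pair for $T^-$. Rows 2 and 3 do not support it. If row 4 or row 5 supports it with conditional probability at most $3/4$, then

$$\eta\le\frac{(22-\theta)+14+4}{80}\le\frac12.$$

Assume from now on that both conditional probabilities exceed $3/4$.

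*Step 1: the pair adds a split.* We have $U\ne T_0$, since a single quartet cannot occur in both rows 4 and 5. Suppose that $U'$ adds a leaf. Only trees containing that leaf can support the pair. The leaf lies outside $\{a,c\}$ or outside $\{b,d\}$, so one of rows 4 and 5 contains it with probability at most $2/|R|<3/4$. This is a contradiction.

Hence $U'$ adds a split, and every supporting quartet is a restriction of this split. By row 4, one side contains $a,c$ and the opposite side contains more than $3|R|/4$ leaves of $R$. By row 5, the same holds for $b,d$. So one side contains $a,b,c,d$, and the other side $S$ satisfies

$$|S|>\tfrac34|R|\ge\tfrac12(|R|+m+2)=\tfrac12(p-2).$$

*Step 2: $U$ displays $ab|(S\cup\{c\})$.* Since the pair is null,

$$\rho(U,T^-)=\rho(U',T^-)\ge|S|-1.$$

Thus some split of $U$ has a side $K$ that omits $a,b$ and has $|K|\ge|S|$. Both $K$ and $S$ contain more than half of $\mathcal X\setminus\{a,b\}$, so they intersect. They are therefore nested, and $S\subseteq K$. If $c\notin K$, then $U$ would already display $ac|yy'$ for all $y,y'\in S$, and row 4 could not support the pair. So $c\in K$.

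*Step 3: rows 6 and 7.* If a tree $T$ supports the pair, then there is a tree $M$ with $M\preceq U'$, $M\preceq T$ and $\operatorname{rank}(M)>\rho(U,T)$. In particular $M\not\preceq U$. So $M$ has a split $s$ that is a restriction of the new split, but of no split of $U$.

For row 6, one side of $s$ is a subset of $S\cap\{y,i,j\}$ with at least two elements. Hence $e\cap S\ne\emptyset$.

For row 7, suppose that $i\in S$. The split $s$ cannot be a restriction of $ab|ciyy'$, because it would then be $ab|S'$ with $S'\subseteq S$, which $U$ displays. So one side of $s$ is $\{y,y'\}$, and the other side contains at least one of $a,b,c$. It follows that $y,y'\in S$ and $i\notin\mathcal L(M)$. Then $M$ has at most five leaves, so its rank is at most 3. By Step 2, however, the tree $ab|ciyy'$ of rank 3 lies below both $U$ and $N$. This is a contradiction. Hence row 7 supports the pair only if $i\notin S$.

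By (3), $\eta$ is at most the expression (4) with $J=S\cap V$, which is at most $1/2$. ∎

### A.4 Proof of Lemma 5

Write $\theta=\theta_m\in(1/2,2/3]$. The likelihood ratio of $\mu_u$ to $\mu_0$ is

$$L_u(\{i,j\})=1+\frac{\varepsilon}{\theta(1-\theta)}\Big(\frac{1-u_iu_j}{2}-\theta\Big).$$

Let $v$ be an independent copy of $u$, and put $\xi=\langle u,v\rangle^2/m$. Then $\mathbb E\xi=m/(m-1)$. For fixed $u,v$ and $\{i,j\}\sim\mu_0$, the mean of $u_iu_j$ is $-1/(m-1)$, and the mean of $u_iu_jv_iv_j$ is $(\xi-1)/(m-1)$. Therefore

$$\mathbb E_{\mu_0}[L_uL_v]=1+\beta(\xi-\mathbb E\xi),\qquad\beta=\frac{\varepsilon^2}{4(m-1)\theta^2(1-\theta)^2}\le\frac{7\varepsilon^2}{m}.$$

With $s=n\beta$, the chi-squared divergence of the mixture from $\mu_0^{\otimes n}$ satisfies

$$1+\chi^2=\mathbb E_{u,v}\big[(\mathbb E_{\mu_0}[L_uL_v])^n\big]\le\mathbb E e^{s(\xi-\mathbb E\xi)}.$$

The variable $\langle u,v\rangle$ is twice a sum of $m/2$ signs drawn without replacement from a balanced population. The expectation of a convex function of such a sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb Ee^{\lambda\langle u,v\rangle}\le e^{\lambda^2m}$ for all real $\lambda$. With an independent standard normal $g$,

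$$\mathbb Ee^{\xi/8}=\mathbb Ee^{g\langle u,v\rangle/(2\sqrt m)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Suppose that $s\le1/8$. Comparing power series gives $e^{s\xi}\le1+s\xi+64s^2(e^{\xi/8}-1)$. Hence $\mathbb Ee^{s\xi}\le\exp(s\mathbb E\xi+27s^2)$, and $\chi^2\le e^{27s^2}-1\le36s^2$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le3s$.

If $s>1/8$, the distance is trivially at most $8s$. In both cases it is at most $8s\le56n\varepsilon^2/m$. ∎

### A.5 Proof of Theorem 2

**Part (i).** Use Lemma 3, and write $r_0=m$ and $r_1=p-3$ for the ranks of $T^-$ and $T^+$. For a tree $T$ of rank $r$, let $\varphi(T)=\min\{1,r/r_1\}$. We claim that

$$\frac{\rho(T,T^+)}{r_1}\le\varphi(T)\le\mathrm{FDP}(T,T^-)+\frac{r_0}{r_1}.\tag{5}$$

The first inequality is immediate, and so is the second when $r\le r_0$. For $r>r_0$ we have $\mathrm{FDP}(T,T^-)\ge1-r_0/r$. This settles the case $r\ge r_1$. For $r_0<r<r_1$, it remains to note that

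$$1-\frac{r_0}{r}+\frac{r_0}{r_1}-\frac r{r_1}=(r-r_0)\Big(\frac1r-\frac1{r_1}\Big)\ge0.$$

Take an even $m$ with $4\le m\le p-4$, and set $\theta=\theta_m$ and $\varepsilon=16\Delta$. The pair $(\mathcal F_{\mu_0},T^-)$ and all pairs $(\mathcal F_{\mu_u},T^+)$ lie in $\mathcal A_p(\Delta)$. By (5) and FDR control, $\mathbb E\varphi(\widehat T)\le q+m/(p-3)$ under $\mathcal F_{\mu_0}$. The conversion does not depend on $\mu$, so it cannot increase total variation distance. Lemma 5 and (5) then show that the TDR under $\mathcal F_{\mu_u}$, averaged over $u$, is at most

$$q+\frac m{p-3}+\frac{56\cdot16^2\,n\Delta^2}{m}.$$

Some $u$ has TDR no larger than this average. If $m>p-4$, the displayed quantity exceeds one, so it bounds the TDR in that case too. Choose the even $m$ with $0\le m-\Delta\sqrt{np}-4<2$ to obtain the result.

**Part (ii).** Use Lemma 4 with $\theta=\theta_m$ and $\varepsilon=80\Delta\le1/3$, where $m$ is the largest even integer with $3m+8\le p$. Then $m\ge\max\{4,p/7\}$. Under $\mathcal F_{\mu_0}$, the output $T^+$ contains a false discovery, so it has probability at most $q$. By Lemma 5, its probability under some $\mathcal F_{\mu_u}$ is at most $q+56\cdot80^2\,n\Delta^2/m$. ∎

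## B Proofs of computational hardness

### B.1 Proof of Theorem 6

There are rational constants $\theta,\varepsilon>0$ for which the following problem is NP-hard (Håstad, 2001). Given a multigraph on $m$ vertices, with $\mu$ uniform on its edges, distinguish $\operatorname{mc}(\mu)\le\theta$ from $\operatorname{mc}(\mu)\ge\theta+\varepsilon$. Set $\Delta_0=\varepsilon/80$. Given the graph, we can sample from either version of $\mathcal F_\mu$ in polynomial time, with exponentially small error.

For (i), use Lemma 3 with $p=3+\lceil2m/\delta\rceil$, and run the supposed algorithm on $\mathcal F_\mu$. By (5), the mean of $\varphi(\widehat T)$ is at most $q+\delta/2$ in the first case and at least $q+\delta$ in the second.

For (ii), use Lemma 4 with $p=3m+8$. The probability that $\widehat T=T^+$ is at most $q$ in the first case and at least $q+\delta$ in the second.

In both parts, averaging $O(\delta^{-2})$ independent runs distinguishes the cases with probability at least $2/3$. This would give $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

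### B.2 Proof of Theorem 7

We begin with a lemma that converts a problem about lists into one about binary trees.

A *layout* of a finite set $W$ is a partition of $W$ into ordered lists, called *words*. Fix layouts $\Lambda_1,\Lambda_2$. For $Y\subseteq W$, delete $W\setminus Y$ from all words, and let $\kappa(Y)$ count the sets of size at least two that form a prefix of a word in both layouts. Define

$$\sigma(\Lambda_1,\Lambda_2)=\max_{Y\subseteq W}\{|Y|+\kappa(Y)\}.$$

Take an integer $M\ge\max\{2,|W|/2\}$. Choose three rooted binary trees on new disjoint leaf sets $D_1,D_2,D_3$ of size $M$, and join their roots to a central node. Represent each word by the rooted caterpillar whose clades with at least two leaves are its prefixes. For $h=1,2$, form $T_h$ by subdividing the edge from the center to $D_h$ and hanging the words of $\Lambda_h$ from the new nodes. Several words may share a node. If none do, $T_h$ is binary.

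**Lemma 9.** $\rho(T_1,T_2)=6M-7+\sigma(\Lambda_1,\Lambda_2)$.

*Proof.* Keep $D_1\cup D_2\cup D_3\cup Y$. The $3(M-1)$ nontrivial clades of the three rooted trees give common splits, as do the $\kappa(Y)$ common prefixes. This proves the lower bound.

For the upper bound, let $U\ne T_0$ lie below both trees. If $U$ has no leaf in some $D_j$, then

$$\operatorname{rank}(U)\le2(2M+|W|)-7\le6M-7+|W|\le6M-7+\sigma.$$

Otherwise, let $k_j=|\mathcal L(U)\cap D_j|\ge1$ and $Y=\mathcal L(U)\cap W$. Consider a split of $U$. In either $T_h$, its side away from the center meets at most one $D_j$, while the other side meets at least two. So the side $K$ away from the center is the same in both trees.

Suppose that $K$ meets $D_j$. In at least one of the two trees, no word hangs on the edge to $D_j$, so $K\subseteq D_j$. There are at most $k_j-1$ such sides. If $K$ meets no $D_j$, it is a common prefix. Therefore

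$$\operatorname{rank}(U)\le\sum_{j=1}^3(2k_j-1)+|Y|+\kappa(Y)-4\le6M-7+\sigma.\qquad∎$$

**The reduction.** Let $G$ be a graph with $N$ edges and no isolated vertices, and let $\tau(G)$ be its minimum vertex cover size. We build $W$ from disjoint ordered *blocks*. Each edge $e=uv$, with its endpoints in a fixed order, has singleton blocks $x_{e,u},x_{e,v}$, a block $P_e$ of size 2, and a block $Q_e$ of size 4. Each vertex $v$ has a block $A_v$ of size $\deg(v)$. Thus $|W|=10N$. Let $X_v$ list the leaves $x_{e,v}$ over the edges $e$ at $v$. Writing concatenation as a product, the words are

$$\Lambda_1:\quad x_{e,u}P_e,\quad x_{e,v}Q_e,\quad A_v;\qquad\qquad\Lambda_2:\quad P_eQ_e,\quad X_vA_v.$$

A word of $\Lambda_1$ and a word of $\Lambda_2$ share at most one block, so every common prefix lies within a block. A block $B$ contributes $\max\{|B\cap Y|-1,0\}$ to $\kappa(Y)$ if all leaves preceding it in its two words are deleted. Otherwise it contributes zero.

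If a block meets $Y$, restoring the rest of it increases $|Y|$ and lowers no contribution. So an optimal $Y$ is a union of blocks. It contains all $Q_e$ and $A_v$, since they precede nothing. We measure the remaining choices relative to the value $|W|$.

For an edge $e=uv$, let $\alpha,\beta\in\{0,1\}$ indicate the deletion of $x_{e,u}$ and $x_{e,v}$. Keeping $P_e$ gains $\alpha$. Deleting $P_e$ gains $3\beta-2$. The better choice gains $\max\{\alpha,3\beta-2\}=\max\{\alpha,\beta\}$.

For a vertex $v$, deleting $k$ leaves of $X_v$ costs $k$. If $k=\deg(v)$, the block $A_v$ returns $\deg(v)-1$. The net cost is thus zero for $k=0$, at least one for $k\ge1$, and exactly one for $k=\deg(v)$.

It is therefore optimal to delete all of $X_v$ for $v$ in some vertex set $I$, and none of the other lists $X_v$. Let $\operatorname{cov}(I)$ count the edges that meet $I$. Then

$$\sigma=10N+\max_I\{\operatorname{cov}(I)-|I|\}=11N-\tau(G).$$

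The last equality holds because adding one endpoint of each uncovered edge turns $I$ into a vertex cover. With $M=5N$, Lemma 9 gives binary trees on $p=25N$ leaves with

$$\rho(T_1,T_2)=41N-7-\tau(G).\tag{6}$$

**Part (i).** On cubic graphs, it is NP-hard to approximate $\tau$ within some constant factor greater than one (Alimonti and Kann, 2000). For these graphs $\tau\ge N/3=p/75$. The claim follows from (6).

**Part (ii).** Under the exponential time hypothesis, vertex cover on graphs with $N$ edges has no $2^{o(N)}$ algorithm (Impagliazzo et al., 2001). The claim follows from (6).

**Part (iii).** The question whether $\rho\ge k$ is in NP. Asking it for all $k\le2p$ and both pairs of trees decides support, which proves membership in $\mathsf P^{\mathsf{NP}}_\parallel$.

Deciding whether a given vertex $v$ belongs to some minimum vertex cover is complete for this class (Hemaspaandra et al., 2005). We may assume that there are no isolated vertices. Append one leaf $w$ to the block $A_v$, take $M=5N+1$, and let $e$ be the edge of $T_1$ above the word $A_vw$. Deleting all of $X_v$ now has net cost zero, so

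$$\sigma=10N+1+\max_I\{\operatorname{cov}(I)-|I\setminus\{v\}|\}=11N+1-\tau(G-v).$$

Contracting $e$ makes $A_v$ and $w$ separate words of $\Lambda_1$ that share a node. The value is then $11N+1-\tau(G)$. So $T_2$ supports $(T_1/e,T_1)$ exactly when $\tau(G-v)<\tau(G)$. This holds exactly when $v$ belongs to a minimum vertex cover. ∎

## C Proof of Proposition 8

There are $\exp\{O(p\log p)\}$ covering pairs, so Hoeffding's inequality and a union bound give the upper bound.

For the lower bound, use Lemma 9 with $M=\lceil p/5\rceil$ and $|W|=p-3M$. Let $k=2^\ell$ be the largest power of two with $3k+2\le|W|$. Name leaves $z,z'$ and $x_i,h_i,h_i'$ of $W$, for $i\in\{0,1\}^\ell$. In each layout below, unmentioned leaves are singleton words.

For a permutation $\pi$ of $\{0,1\}^\ell$, let $U'_\pi$ be the binary tree $T_1$ with the words $x_ih_{\pi(i)}h'_{\pi(i)}$ for all $i$, and the word $zz'$. Let $U_\pi$ be obtained by contracting the edge above $zz'$. For $i\in\{0,1\}^\ell$ and $j\le\ell$, let $T^{i,j}$ be the binary tree $T_2$ with the word $x_izz'$, and the words $h_gh'_g$ for all $g$ whose $j$th bit is one.

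There are only two kinds of common prefix. The set $\{h_g,h'_g\}$ requires that the $j$th bit of $g$ be one and that $x_{\pi^{-1}(g)}$ be deleted. The set $\{z,z'\}$ is available only for $U'_\pi$, and requires that $x_i$ be deleted. Thus $\sigma=|W|$ for $U_\pi$. For $U'_\pi$, the value is larger exactly when deleting $x_i$ creates two common prefixes. Consequently,

$$T^{i,j}\text{ supports }(U_\pi,U'_\pi)\iff\text{the }j\text{th bit of }\pi(i)\text{ is one}.$$

Covering pairs therefore realize at least $k!\ge2^{k(\ell-\log_2e)}$ support patterns on these $k\ell$ trees. Call a set of trees *shattered* if all support patterns on it occur. If no set of size greater than $k\ell/4$ were shattered, the lemma of Sauer (1972) would bound the number of patterns by

$$\sum_{r\le k\ell/4}\binom{k\ell}{r}\le2^{0.82k\ell}.$$

This is a contradiction for $\ell\ge9$. So there is a shattered set of size $L\ge k\ell/4=\Omega(p\log p)$.

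Let $\mathcal F$ be uniform on this set. The maximum of $|\operatorname{score}-\eta|$ is then the total variation distance between $\mathcal F$ and the empirical distribution. For $n\le L/2$, this distance is at least $1/2$. For $n>L/2$, its expectation is $\frac L{2n}\mathbb E|H|$, where $H$ is a centered $\operatorname{Binomial}(n,1/L)$ variable. Its variance $s^2$ is at least $n/(2L)\ge1/4$, and $\mathbb EH^4\le s^2+3s^4\le7s^4$. Hölder's inequality gives $\mathbb E|H|\ge s^3/(\mathbb EH^4)^{1/2}\ge s/\sqrt7$. The expected distance is therefore $\Omega(\sqrt{L/n})$. ∎
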